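# The price of an endpoint and the value of a boundary condition in regression estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boundary correction by transformation and reflection is tuned with the unknown ratio $m'(0)/m(0)$. We ask how much such knowledge is worth. In Gaussian white noise of variance $\sigma^2/n$, over any compact ellipsoid, we prove the following rule: if the linear minimax risk for estimating a linear functional varies regularly in $n$ with index $-r$, then knowing that functional lowers the minimax integrated risk, over all estimators, by $(r+o(1))\sigma^2/n$. When consecutive axes have ratio tending to one, we also treat several functionals and prove the converse. We apply this to Gaussian regression on $[0,1]$, with a known positive continuous design density and a Sobolev ball of integer order $k\ge2$. Relative to the periodic problem, the endpoints cost $k/4$ units of $\sigma^2/n$ each, and knowing that $m'(0)/m(0)$ has a given fixed value saves $1-3/(2k)$ units. For $k=2$, half of the cost is saved.

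**Résumé.** Dans un bruit blanc gaussien, sur un ellipsoïde compact, connaître une fonctionnelle linéaire dont le risque minimax linéaire est à variation régulière d'indice $-r$ diminue le risque minimax intégré de $(r+o(1))\sigma^2/n$. Nous calculons aussi le coût d'un bord et la valeur d'une condition au bord en régression gaussienne, pour une boule de Sobolev d'ordre entier $k\ge2$ et une densité connue, continue et strictement positive.

**Key words:** Boundary effects; Minimax risk; Pinsker's theorem; Reflection; Spectral shift.

**AMS 2010 Mathematics Subject Classification:** 62G08; 62G20; 62C20.

## 1. Introduction

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of a pair satisfying

$$Y=m(X)+\epsilon, \tag{1}$$

where $X$ has density $f$ and $\epsilon\sim N(0,\sigma^2)$ is independent of $X$. We measure the error of an estimator by $E\int(\hat m-m)^2f$. In a linear model every unknown coefficient adds about $\sigma^2/n$ to this risk, so we call $\sigma^2/n$ one *parameter*.

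Kernel estimators need a correction near an endpoint of the support of $f$. Gasser and Müller (1979) changed the kernel, Schuster (1985) reflected the data, and Karunamuni and Alberts (2005) combined reflection with a transformation. Kheireddine, Sayah and Yahia (2015) carried the last method over to regression. Two features of their estimator prompt our question.

First, its transformations are built from $(mf)'(0)/(mf)(0)$ and $f'(0)/f(0)$. The estimator is therefore told their difference $\rho$, that is, the boundary condition $m'(0)=\rho\, m(0)$.

Second, at $x=ch$ their variance formula exceeds the interior one by a term equivalent to $2\sigma^2(nhf(x))^{-1}\int_c^1K(t)K(2c-t)\,dt$. For every symmetric kernel $K$ on $[-1,1]$,

$$\int_0^1 2\int_c^1K(t)K(2c-t)\,dt\,dc=\int_0^1(K*K)(2c)\,dc=\frac14. \tag{2}$$

So this term integrates to a quarter of a parameter, whatever the kernel, the bandwidth and the design. Is this the true price of an endpoint? And how many parameters has the boundary condition paid for?

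Existing minimax theory does not say. Cheng, Fan and Marron (1997) and Gao (2018) study linear estimation at the endpoint itself. For the integrated risk, the leading term of Pinsker (1980) is the same with or without boundary conditions; see Nussbaum (1985) and, for random designs, Efromovich (1996). Second-order behaviour was studied by Belitser and Levit (1995) and by Allard (2025), who obtains a boundary term in dimension at least three. Allard's bound on the gap between the linear and unrestricted risks is of order $\sqrt{N\log N}$ parameters, where $N\to\infty$ is the effective dimension. It cannot detect a fraction of one parameter.

The closest work is in spectral theory. Krein (1953) introduced the spectral shift function. Nazarov and Nikitin (2004) and Nazarov (2009), studying small ball probabilities, showed that the second term in the eigenvalues of a boundary value problem with smooth coefficients is governed by the sum of the orders of the boundary conditions. Such expansions give access to the risk of linear filters, but leave open the contribution of nonlinear estimators.

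We answer both questions for the minimax risk over all estimators. For Sobolev smoothness two, an endpoint costs half a parameter, the boundary condition is worth a quarter, and the remaining quarter agrees with (2). Behind these numbers is a rule that does not involve boundaries: under regular variation, *a functional that can be estimated at the squared-error rate $n^{-r}$ is worth $r$ parameters*. To our knowledge this rule is new.

Section 2 states the results, Section 3 works out examples, and Section 4 contains the proofs.

## 2. Main results

Let $f$ be continuous and positive on $[0,1]$ and zero elsewhere. Let $k\ge2$ be an integer and $L>0$. All of $f,\sigma,k,L$ are known. Put $\|u\|_f^2=\int u^2f$ and

$$\mathcal W=\Big\{m\in H^k[0,1]:\int_0^1\big(m^2+(m^{(k)})^2\big)\le L^2\Big\},\qquad R_n(\mathcal C)=\inf_{\hat m}\sup_{m\in\mathcal C}E\|\hat m-m\|_f^2, \tag{3}$$

where the infimum is over all estimators.

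Fix distinct points $x_1,\dots,x_d\in[0,1]$. A functional *of order* $j$, with $0\le j<k$, has the form

$$\ell(m)=\sum_ic_i\,m^{(j)}(x_i)+\sum_i\sum_{l<j}c_{il}\,m^{(l)}(x_i). \tag{4}$$

The first sum is its *principal part*. By elimination, any system of such conditions can be rewritten so that the principal parts are linearly independent.

**Theorem 1.** *Under the above conditions, let $\ell_1,\dots,\ell_p$ be fixed functionals of orders $j_1,\dots,j_p$ with linearly independent principal parts. Let $\mathcal W_\ell=\{m\in\mathcal W:\ell_1(m)=\dots=\ell_p(m)=0\}$. Then*

$$R_n(\mathcal W)-R_n(\mathcal W_\ell)=\frac{\sigma^2}{n}\sum_{a=1}^p\Big(1-\frac{2j_a+1}{2k}\Big)+o\Big(\frac1n\Big). \tag{5}$$

Let $\mathcal W_{\rm per}$ be the subclass with $m^{(j)}(0)=m^{(j)}(1)$ for all $j<k$. Its elements are functions on a circle, which has no endpoints. For fixed reals $\rho_0,\rho_1$, let $\mathcal W_\rho$ be the subclass with $m'(0)=\rho_0m(0)$ and $m'(1)=\rho_1m(1)$. Theorem 1 gives

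$$R_n(\mathcal W)-R_n(\mathcal W_{\rm per})=2\cdot\frac k4\,\frac{\sigma^2}n+o\Big(\frac1n\Big), \tag{6}$$

$$R_n(\mathcal W_\rho)-R_n(\mathcal W_{\rm per})=2\Big(\frac k4-1+\frac3{2k}\Big)\frac{\sigma^2}n+o\Big(\frac1n\Big). \tag{7}$$

For $k=2$, the prices per endpoint are $1/2$ and $1/4$.

The number $1-(2j+1)/(2k)$ in (5) is also the exponent of the minimax rate for estimating $m^{(j)}(x)$ over $\mathcal W$. To explain this, consider the white noise model

$$y_j=\theta_j+s^{-1/2}z_j,\qquad \theta\in\Theta=\Big\{\theta: q(\theta):=\sum_{j\ge1}\lambda_j\theta_j^2\le1\Big\}. \tag{8}$$

Here the $z_j$ are independent $N(0,1)$, $0<\lambda_1\le\lambda_2\le\dots\to\infty$, and $s$ plays the role of $n/\sigma^2$. Write $\mathcal R_s(\cdot)$ for the minimax risk over all estimators under the loss $\sum_j(\hat\theta_j-\theta_j)^2$.

Let $\ell_1,\dots,\ell_p$ be any linearly independent linear functionals on $\{q<\infty\}$ that are bounded on $\Theta$, and let $V$ be their common kernel. Each section of $\Theta$ parallel to $V$ lies in a translate of $\Theta\cap V$. A statistician who is told the values $\ell_a(\theta)$ therefore has minimax risk $\mathcal R_s(\Theta\cap V)$. Counted in parameters, the worth of this information is

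$$W(s)=s\,\{\mathcal R_s(\Theta)-\mathcal R_s(\Theta\cap V)\}.$$

With $e_j$ the coordinate vectors, define

$$M_{ab}(s)=\sum_j\frac{\ell_a(e_j)\ell_b(e_j)}{s+\lambda_j},\qquad v(s)=\det M(s). \tag{9}$$

When $p=1$, $v(s)$ is the linear minimax risk for estimating $\ell_1(\theta)$. Indeed, the estimator $\sum c_jy_j$ has maximal risk $\sum_j\{(c_j-\ell_1(e_j))^2/\lambda_j+c_j^2/s\}$, whose minimum is $v(s)$. We say that $v$ *varies regularly with index* $-r$ if

$$v(cs)/v(s)\to c^{-r}\quad\text{as }s\to\infty,\text{ for every }c>0. \tag{10}$$

Finally, $\Theta\cap V$ is itself an ellipsoid in a suitable orthonormal system. By the min–max principle its coefficients satisfy $\lambda_j\le\lambda_j'\le\lambda_{j+p}$. The *spectral shift* $\xi(t)=\#\{j:\lambda_j\le t<\lambda'_j\}$ thus lies in $[0,p]$.

**Theorem 2.** *(a) Let $p=1$. For every ellipsoid (8), condition (10) implies $W(s)\to r$ as $s\to\infty$.*

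*(b) Let $p\ge1$ and suppose that*

$$\lambda_{j+1}/\lambda_j\to1. \tag{11}$$

*Then $W(s)\to r$ if and only if (10) holds. Whether or not (10) holds,*

$$W(s)=\int_0^1(u^{-1/2}-1)\,\xi(t_su)\,du+o(1), \tag{12}$$

*where Pinsker's cutoff $t_s$ solves $\sum_j\sqrt{\lambda_j}\,(\sqrt{t}-\sqrt{\lambda_j})_+=s$.*

**Remark 1.** For $p=1$, the minimax risk for $\ell_1(\theta)$ over all estimators lies between $4v(s)/5$ and $v(s)$ (Donoho, 1994). So $r$ is also its rate exponent. Condition (10) holds when $v(s)\sim Cs^{-r}(\log s)^\alpha$, but it does not follow from $v(s)\asymp s^{-r}$ alone. For $0<r<1$, the proof shows that it forces (11).

**Remark 2.** The theorems determine differences of minimax risks. They do not give the $1/n$ term of either risk separately, and (7) is not asserted uniformly in $\rho_0,\rho_1$. The agreement of (7) with (2) concerns the price of the endpoint and does not mean that the reflection estimator is minimax.

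## 3. Examples

The entries of Tables 1 and 2 are exact limits obtained from (5).

| Information | General $k$ | $k=2$ | $k=3$ | $k=4$ |
|---|---|---|---|---|
| $m(x_0)$, for any fixed $x_0\in[0,1]$ | $1-\frac1{2k}$ | 3/4 | 5/6 | 7/8 |
| $m'(0)=\rho\,m(0)$ | $1-\frac3{2k}$ | 1/4 | 1/2 | 5/8 |
| Odd derivatives of order $<k$ at $0$ | $\frac{k-1}4$ | 1/4 | 1/2 | 3/4 |
| All derivatives of order $<k$ at $0$ | $\frac k2$ | 1 | 3/2 | 2 |
| Periodicity | $\frac k2$ | 1 | 3/2 | 2 |

Table 1. Worth of side information, in parameters.

| Information at both ends | General $k$ | $k=2$ | $k=3$ | $k=4$ |
|---|---|---|---|---|
| None | $\frac k4$ | 1/2 | 3/4 | 1 |
| A fixed ratio $m'/m$ | $\frac k4-1+\frac3{2k}$ | 1/4 | 1/4 | 3/8 |
| Odd derivatives of order $<k$ vanish | $\frac14$ | 1/4 | 1/4 | 1/4 |

Table 2. Price per endpoint relative to the periodic class, in parameters.

The last row of Table 2 describes the functions whose reflection is as smooth as they are. Their price does not depend on $k$, just as (2) does not depend on $K$. This row can be checked directly when $f\equiv1$. The class then has the cosine frequencies $0,\pi,2\pi,\dots$, while the periodic class has $0,2\pi,2\pi,4\pi,4\pi,\dots$. The two counting functions differ alternately by $0$ and $1$, which averages to $1/2$ for the two endpoints.

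Theorem 2(a) also applies away from boundary problems. If $\sum_j\ell_1(e_j)^2<\infty$, then $v(s)\sim C/s$ and the functional is worth one full parameter. A functional with $v(s)\sim C(\log s)^{-\alpha}$ is worth nothing. For a Sobolev ball of order $k>D/2$ on the $D$-dimensional torus, a point value has $v(s)\sim Cs^{-1+D/(2k)}$ and is worth $1-D/(2k)$.

## 4. Proofs

All sequences $\mu,\nu$ below are positive, nondecreasing and unbounded. Let $\Theta(\mu)$ be the ellipsoid (8) with coefficients $\mu$, let $t_s(\mu)$ be its cutoff, and put $P_s(\mu)=s\mathcal R_s(\Theta(\mu))$. Write $\mu^{[i]}=(\mu_{j+i})_{j\ge1}$. By sufficiency, $W(s)=P_s(\lambda)-P_s(\lambda')$.

The plan is to bound from above the risk lost when an ellipsoid shrinks. We apply this bound to both steps of the chain $\Theta(\lambda)\supset\Theta(\lambda')\supset\Theta(\lambda^{[p]})$. The total loss along the chain tends to $p$, and this forces both bounds to be sharp.

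We use four standard facts.

**(F1)** In (8), the minimax risk over a compact set is the supremum of the Bayes risks of priors on that set (Johnstone, 2019, Chapter 4 and Appendix A).

**(F2)** For one observation from $N(\theta,1)$, the squared-cosine prior on $[-\tau,\tau]$ has Bayes risk at least $\tau^2/(\tau^2+\pi^2)$. This follows from the van Trees inequality (Gill and Levit, 1995).

**(F3)** For a compact ellipsoid, $\mathcal R_s$ decreases to $0$ as $s\to\infty$, and $\mathcal R_s(c\Theta)=c^2\mathcal R_{c^2s}(\Theta)$. In particular, $s\mathcal R_s$ is nondecreasing.

**(F4)** (Wiener, 1932.) Let $\xi$ be bounded and measurable. Let $K_0\in L^1(0,\infty)$ satisfy $\int K_0=1$ and $\int K_0(u)u^{i\omega}du\ne0$ for all real $\omega$. If $\int K_0(u)\xi(tu)\,du\to r$ as $t\to\infty$, then $\int K_1(u)\xi(tu)\,du\to r\int K_1$ for every $K_1\in L^1(0,\infty)$.

**Lemma 1.** *For fixed $i$, $P_s(\mu)-P_s(\mu^{[i]})\to i$ as $s\to\infty$.*

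*Proof.* It suffices to take $i=1$. Estimating $\theta_1$ by $y_1$ shows that the difference is at most $1$. Conversely, for fixed $\tau$ and large $s$, $\Theta(\mu)$ contains $[-\tau/\sqrt s,\tau/\sqrt s]\times c\,\Theta(\mu^{[1]})$, where $c^2=1-\mu_1\tau^2/s$. Product priors and (F1)–(F3) give

$$P_s(\mu)\ge\frac{\tau^2}{\tau^2+\pi^2}+P_s(\mu^{[1]})-\mu_1\tau^2\,\mathcal R_s(\Theta(\mu^{[1]})).$$

Let $s\to\infty$ and then $\tau\to\infty$. ∎

In the next two lemmas we multiply (8) by $\sqrt s$, so that $y=\theta+z$. Put

$$t=t_s(\mu),\qquad a_j=\sqrt{\mu_j/t},\qquad D_j=(1-a_j)_+.$$

The constraint becomes $\sum a_j^2\theta_j^2\le\sum a_jD_j$, and the minimax risk is $P_s(\mu)$. For a given prior, let $\beta_j$ be the Bayes risk of coordinate $j$, and let $U_j=E(z_j\mid y)$. Since $\theta_j$ and $z_j$ have the same conditional variance given $y$, we have the identity of Brown (1971):

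$$\beta_j=1-EU_j^2. \tag{13}$$

The following auxiliary bound has an error of the same order as $W$. We use it only to locate the $\beta_j$ of a nearly least favourable prior, so its constant does not matter.

**Lemma 2.** *There is an absolute constant $C_0$ such that $P_s(\mu)\ge\sum_jD_j-C_0$.*

*Proof.* We construct a prior. Set $\theta_j=0$ if $a_j\ge1$. For the finitely many other indices put $\tau_j^2=D_j/a_j$ and $b_j=a_j^3D_j^2$.

Repeatedly set aside the index with the largest $b_j$, as long as this $b_j$ exceeds one eighth of the current sum of the $b$'s. If this happens at all, the initial sum is below $8$, and each step multiplies the sum by at most $7/8$. The $i$th index set aside therefore has $(a_jD_j)^3\le b_j\le8(7/8)^{i-1}$. Give these coordinates independent priors on $[-\tau_j,\tau_j]$ as in (F2). Then $a_j^2\theta_j^2\le a_jD_j$ and

$$\beta_j\ge D_j/(D_j+\pi^2a_j)\ge D_j-\pi^2a_jD_j.$$

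So their total contribution to $\sum(D_j-\beta_j)$ is bounded above by an absolute constant.

If any indices remain, they satisfy $b_j\le b/8$, where $b=\sum b_j$ and sums now run over these indices. Take $g_j\sim N(0,\tau_j^2)$, independent of each other and of the coordinates set aside, and define

$$Q=\sum a_jD_j,\qquad G=\sum a_j^2g_j^2,\qquad\kappa=\sqrt{Q/G},\qquad\theta=\kappa g.$$

Then $\sum a_j^2\theta_j^2=Q$, so the whole prior satisfies the constraint. Put

$$\omega_j=a_j^2D_j,\qquad w=(\omega_jg_j)_j,\qquad T=\sum a_j^2\omega_jg_j^2=\sum b_jg_j^2/\tau_j^2,\qquad Z=\sum\omega_j(g_j^2/\tau_j^2-1).$$

Note that $|w|^2\le T$ and $\sum\omega_j^2\le b$.

The vector field $F_j=D_je_j-w_jw/T$ satisfies $F_j\cdot\nabla G=0$, so $\kappa$ is constant along it. For a smooth, compactly supported $\phi$ and $y=\kappa g+z$, it follows that

$$(\partial_j\phi)(y)=\kappa^{-1}F_j\cdot\nabla_g\,\phi(y)+(a_je_j+w_jw/T)\cdot\nabla_z\,\phi(y).$$

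Integrate by parts in the Gaussian variables $g$ and $z$. This is legitimate because $g\mapsto\kappa^{-1}F_j\,\phi(\kappa g+z)$ is smooth off the origin and positively homogeneous of degree one, hence Lipschitz. We obtain $E\,\partial_j\phi(y)=E\{S_j\phi(y)\}$, where

$$S_j-a_jy_j=(\kappa^{-1}-\kappa)a_jg_j+\frac{w_j\,(w\cdot z)}T-\frac{w_j(Z+\gamma_j)}{\kappa T},\qquad\gamma_j=\frac{w\cdot\nabla T}T-\omega_j. \tag{14}$$

Here $|\gamma_j|\le2\max_i\omega_i\le2\sqrt b$. Since also $E\,\partial_j\phi(y)=E\{z_j\phi(y)\}$, we have $U_j=E(S_j\mid y)$.

Square each of the three terms on the right of (14) and sum over $j$. The first gives $(G-Q)^2/Q$, with mean $2\sum a_j^2D_j^2/Q\le1/2$. The second has mean $E(|w|^4/T^2)\le1$. The third is at most

$$\frac GQ\cdot\frac{(|Z|+2\sqrt b)^2}b\cdot\frac bT.$$

Each of these factors has a third moment bounded by an absolute constant. Indeed, $G/Q$ is a convex combination of $\chi_1^2$ variables, and $EZ^6\le C(\sum\omega_j^2)^3\le Cb^3$. Moreover, $b_j\le b/8$ and concavity of the logarithm give

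$$Ee^{-xT/b}=\prod_j(1+2xb_j/b)^{-1/2}\le(1+x/4)^{-4},$$

so that $E(b/T)^3\le\frac12\int_0^\infty x^2(1+x/4)^{-4}dx<\infty$.

By the inequalities of Hölder and Jensen, $\sum E(U_j-a_jy_j)^2\le C$. Finally, $EU_jy_j=1$ and $\sum a_j^2Ey_j^2=Q+\sum a_j^2=\sum a_j$. Hence (13) gives $\sum E(U_j-a_jy_j)^2=\sum(D_j-\beta_j)$, which proves the lemma. ∎

For $\mu\le\nu$, define

$$\xi_{\mu\nu}(t)=\#\{j:\mu_j\le t<\nu_j\},\qquad\Xi_{\mu\nu}(t)=\int_0^1(u^{-1/2}-1)\,\xi_{\mu\nu}(tu)\,du.$$

We write $\Xi$ for $\Xi_{\lambda\lambda'}$. The next lemma is the main step.

**Lemma 3.** *Let $0<\delta\le1$, and suppose that $\mu_j\le\nu_j\le\min\{\mu_{j+p},(1+\delta)\mu_j\}$ for all $j$. Then, for all $s>0$ and a constant $C_p$ depending only on $p$,*

$$P_s(\mu)-P_s(\nu)\le\Xi_{\mu\nu}(t_s(\mu))+C_p\sqrt\delta.$$

*Proof.* By (F1), choose a prior on the ellipsoid of $\mu$ with $\sum\beta_j\ge P_s(\mu)-\sqrt\delta$.

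*Step 1: locating the $\beta_j$.* Comparison with the best multiple of $y_j$ gives $\beta_j<1$ and $E\theta_j^2\ge\beta_j/(1-\beta_j)$. Set

$$J_j=\frac{a_j^2\beta_j}{1-\beta_j}-\beta_j+D_j^2=\frac{(\beta_j-D_j)^2+(a_j^2-1)_+\beta_j}{1-\beta_j}.$$

Since $a_jD_j+D_j^2=D_j$, the constraint and Lemma 2 give

$$\sum J_j\le\sum D_j-\sum\beta_j\le C_0+1.$$

From $1-\beta_j\le a_j+|\beta_j-D_j|$ we get $|\beta_j-D_j|\le J_j+\sqrt{a_jJ_j}$. If $a_j>2$, we even have $|\beta_j-D_j|=\beta_j\le J_j$.

Put $\delta_j=\nu_j/\mu_j-1\in[0,\delta]$ and $a_j'=a_j\sqrt{1+\delta_j}$. No point lies in more than $p$ of the intervals $[a_j,a_j')$, and $\delta_ja_j\le3(a_j'-a_j)$. Hence $\sum_{a_j\le2}\delta_ja_j\le9p$. By the Cauchy–Schwarz inequality,

$$\sum_j\delta_j|\beta_j-D_j|\le(C_0+1)\delta+\sqrt{9p(C_0+1)\delta}. \tag{15}$$

*Step 2: shrinking the prior.* Let $c_j=(1+\delta_j)^{-1/2}$, $\bar c_j=(1-c_j^2)^{1/2}$ and $\theta_j'=c_j\theta_j$. This defines a prior on the ellipsoid of $\nu$. We bound its Bayes risks $\beta'_j$ by the argument of Stam (1959) and Blachman (1965).

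With new independent standard normal variables $\zeta_j$, realise the data as

$$y_j'=c_jy_j+\bar c_j\zeta_j=\theta_j'+z_j',\qquad z_j'=c_jz_j+\bar c_j\zeta_j.$$

Both $z_j-c_jz_j'$ and $\zeta_j-\bar c_jz_j'$ are independent of $(\theta,z')$, and $U_j=E(z_j\mid y,\zeta)$. Writing $U_j'=E(z_j'\mid y')$, we get $E(U_j\mid y')=c_jU_j'$ and $E(\zeta_j\mid y')=\bar c_jU_j'$. With $I_j=EU_j^2=1-\beta_j$, this yields

$$E(c_jU_j+\bar c_jI_j\zeta_j\mid y')=(c_j^2+\bar c_j^2I_j)\,U_j'.$$

The variable being conditioned has second moment $I_j(c_j^2+\bar c_j^2I_j)$. Jensen's inequality gives

$$EU_j'^2\le\frac{I_j}{c_j^2+\bar c_j^2I_j}=\frac{(1+\delta_j)I_j}{1+\delta_jI_j}\le I_j+\delta_jI_j(1-I_j).$$

By (13), $\beta_j-\beta_j'\le\delta_j\beta_j(1-\beta_j)\le\delta_j(a_jD_j+|\beta_j-D_j|)$. Together with (15),

$$P_s(\mu)-P_s(\nu)\le\sum_{a_j<1}\delta_ja_jD_j+C_p\sqrt\delta.$$

*Step 3: passing to the integral.* We have $\delta_ja_j\le(2+\delta/2)(a_j'-a_j)$. If $a_j<1$ and $a\in[a_j,a_j']$, then $D_j\le(1-a)_++\delta/2$. Therefore

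$$\sum_{a_j<1}\delta_ja_jD_j\le\sum_{a_j<1}\int_{a_j}^{a_j'}\{2(1-a)_++2\delta\}\,da\le\Xi_{\mu\nu}(t)+4p\delta,$$

by the substitution $u=a^2$. ∎

The last lemma is Krein's trace formula for finitely many constraints. We include its short proof.

**Lemma 4.** *For $s>0$,*

$$\eta(s):=-\frac{s\,v'(s)}{v(s)}=\int_0^\infty\frac{\xi(su)}{(1+u)^2}\,du.$$

*Moreover, (10) is equivalent to $\eta(s)\to r$, and also to $\Xi(t)\to r$.*

*Proof.* Give $\{q<\infty\}$ the squared norm $q(u)+s|u|^2$. In this space $\ell_a$ is represented by $g_a=(\ell_a(e_j)/(s+\lambda_j))_j$, and the $g_a$ have Gram matrix $M(s)$.

For a square-summable $u$, let $Au=(u_j/(s+\lambda_j))_j$, and let $Bu$ be the projection of $Au$ on $V$ in the new norm. In the ordinary inner product, $A$ and $B$ are nonnegative compact operators with nonzero eigenvalues $1/(s+\lambda_j)$ and $1/(s+\lambda_j')$. Also $\dim\ker B\le p$. Since $\ell_a(Au)=\langle u,g_a\rangle$,

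$$A-B=\sum_{a,b}(M^{-1})_{ab}\,g_a\otimes g_b,\qquad\operatorname{tr}(A-B)=-\operatorname{tr}\Big(M^{-1}\frac{dM}{ds}\Big)=-\frac{v'(s)}{v(s)}.$$

The sum of the $N$ largest eigenvalues of a nonnegative compact operator is its maximal trace on an $N$-dimensional subspace. Test $B$ on the leading eigenvectors of $A$. Then test $A$ on $\ker B$ together with the leading eigenvectors of $B$. As $N\to\infty$, the two resulting inequalities give

$$\operatorname{tr}(A-B)=\sum_j\Big(\frac1{s+\lambda_j}-\frac1{s+\lambda_j'}\Big)=\int_0^\infty\frac{\xi(t)}{(s+t)^2}\,dt.$$

This proves the identity.

Condition (10) says that $\int_s^{cs}\eta(t)\,dt/t\to r\log c$ for all $c$. The identity gives $|s\eta'(s)|\le p$, so this is equivalent to $\eta\to r$. Finally, the kernels $(1+u)^{-2}$ and $(u^{-1/2}-1)_+$ both have integral one. Their transforms in (F4) are $\pi\omega/\sinh\pi\omega$ and $\{(1+i\omega)(1+2i\omega)\}^{-1}$, which never vanish. Hence $\eta\to r$ if and only if $\Xi\to r$. ∎

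**Proof of Theorem 2.** Fix $\delta\in(0,1]$. If $\lambda_j'/\lambda_j\to1$, Lemma 3 applies to the pair $(\lambda^{[i]},\lambda'^{[i]})$ for some $i$. The shift function of this pair equals $\xi$ outside a bounded set. With Lemma 1, we obtain

$$W(s)\le\Xi\big(t_s(\lambda^{[i]})\big)+C_p\sqrt\delta+o(1). \tag{16}$$

If $\lambda_{j+p}/\lambda_j'\to1$, Lemma 3 applies to $(\lambda'^{[i]},\lambda^{[i+p]})$ for some $i$. The shift function of this pair equals $p-\xi$ outside a bounded set. By Lemma 1, its difference of risks is $p-W(s)+o(1)$. Therefore

$$W(s)\ge\Xi\big(t_s(\lambda'^{[i]})\big)-C_p\sqrt\delta-o(1). \tag{17}$$

*Part (a).* By Lemma 4, $\Xi\to r$ and $0\le r\le1$. By (F4), the mean of $\xi$ over $[t,ct]$ tends to $r$ for every $c>1$. Now $\xi=1$ on $[\lambda_j,\lambda_j')$ and $\xi=0$ on $[\lambda_j',\lambda_{j+1})$.

If $r<1$, this forces $\lambda_j'/\lambda_j\to1$, and (16) gives $\limsup W\le r$, since $\delta$ is arbitrary and all cutoffs tend to infinity. If $r=1$, the same bound follows from $P_s(\lambda')\ge P_s(\lambda^{[1]})$ and Lemma 1. Likewise, $r>0$ forces $\lambda_{j+1}/\lambda_j'\to1$, and (17) gives $\liminf W\ge r$. If $r=0$, we use $W\ge0$.

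*Part (b).* Under (11), both (16) and (17) hold. It remains to compare the cutoffs. The map $s\mapsto t_s(\mu)$ is the inverse of

$$S_\mu(t)=t\sum_j\psi(\mu_j/t),\qquad\psi(u)=\sqrt u\,(1-\sqrt u)_+.$$

For $\mu=\lambda^{[i]}$ or $\lambda'^{[i]}$, the counting functions of $\mu$ and $\lambda$ differ by a bounded amount. Since $\psi$ has bounded variation, $S_\mu(t)-S_\lambda(t)=O(t)$. By (11), the number of $\lambda_j$ in $[t/4,t/2]$ tends to infinity, so $S_\lambda(t)/t\to\infty$ and $S_\mu\sim S_\lambda$. Also $S_\lambda(ct)\ge\sqrt c\,S_\lambda(t)$ for $c\ge1$. It follows that $t_s(\mu)/t_s\to1$.

The function $\Xi$ is uniformly continuous in $\log t$, being the convolution of a bounded function with an integrable one. So both cutoffs may be replaced by $t_s$, and letting $\delta\to0$ proves (12). Since $t_s$ increases continuously to infinity, $W\to r$ is equivalent to $\Xi\to r$. By Lemma 4 this is equivalent to (10). ∎

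**Proof of Theorem 1.** Put $q(u)=L^{-2}\int(u^2+(u^{(k)})^2)$. The embedding of $H^k[0,1]$ in $L^2(f)$ is compact with dense range, so $\mathcal W$ has the form (8) in an orthonormal basis of $L^2(f)$. Min–max comparison with the periodic problem with constant weight gives $\lambda_j\asymp j^{2k}$.

To verify (11), cut $[0,1]$ into finitely many intervals on which $f$ is nearly constant. Removing the matching conditions at the cuts, and then imposing periodicity on each piece, changes the counting function by a bounded amount. Comparison with trigonometric bases on finer and finer partitions gives

$$\#\{j:\lambda_j\le t\}\sim\pi^{-1}(L^2t)^{1/(2k)}\int_0^1 f^{1/(2k)},$$

which implies (11).

*Step 1: the index of $v$.* For $\gamma\in\mathbb R^p$,

$$\gamma^\top M(s)\gamma=\sup_{u\ne0}\frac{\big(\sum_a\gamma_a\ell_a(u)\big)^2}{q(u)+s\|u\|_f^2}. \tag{18}$$

Let $h=(L^2s)^{-1/(2k)}$. Let $\Omega_i$ be $[0,\infty)$, $(-\infty,0]$ or $\mathbb R$, according as $x_i$ is $0$, $1$ or an interior point. On $\bigoplus_iH^k(\Omega_i)$ use the norm

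$$\|\tilde u\|_*^2=\sum_i\int_{\Omega_i}\big\{(\tilde u_i^{(k)})^2+f(x_i)\tilde u_i^2\big\}.$$

Let $\ell_a^*(\tilde u)=\sum_ic_{ai}\tilde u_i^{(j_a)}(0)$, where the $c_{ai}$ are the coefficients of the principal part of $\ell_a$. These functionals are bounded and linearly independent, so their Gram matrix $M^*$ is nonsingular.

Take a smooth $\chi$ with values in $[0,1]$, supported in $[-1,1]$ and equal to $1$ near $0$. Given $u$, put $\tilde u_i(x)=\chi(\sqrt h\,x)\,u(x_i+hx)$. On intervals of length at least one, the $L^2$ norms of a function and of its $k$th derivative control those of the intermediate derivatives, with a uniform constant. Leibniz's rule and the continuity of $f$ therefore give, uniformly in $u$,

$$\|\tilde u\|_*^2\le(1+o(1))\frac{q(u)+s\|u\|_f^2}{sh},\qquad h^{j_a}\ell_a(u)=\ell_a^*(\tilde u)+O(h)\|\tilde u\|_*.$$

Conversely, for small $h$, any fixed compactly supported $\tilde u$ arises from some $u$ for which the first relation is an asymptotic equality. Such $\tilde u$ are dense. By (18), $s\,h^{1+j_a+j_b}M_{ab}(s)\to M_{ab}^*$. Consequently

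$$v(s)\sim Cs^{-r},\qquad C>0,\qquad r=\sum_{a=1}^p\Big(1-\frac{2j_a+1}{2k}\Big),$$

and Theorem 2(b) gives $W(s)\to r$.

*Step 2: from white noise to regression.* Let $\mathcal C$ be $\mathcal W$ or $\mathcal W_\ell$, and let $s=n/\sigma^2$. It remains to prove

$$R_n(\mathcal C)=\mathcal R_s(\mathcal C)+o(1/n). \tag{19}$$

Let $\phi_1,\phi_2,\dots$ be the principal axes of $\mathcal C$, orthonormal in $L^2(f)$. Put $N=\lceil n^{0.55}\rceil$ and $\delta=n^{-0.21}$. Let $\mathcal C_N$ be the part of $\mathcal C$ in the span of $\phi_1,\dots,\phi_N$, and let $m_N\in\mathcal C_N$ be the projection of $m\in\mathcal C$. Since $k\ge2$,

$$\|m-m_N\|_f^2\le Cn^{-2.2},\qquad0\le\mathcal R_s(\mathcal C)-\mathcal R_s(\mathcal C_N)\le Cn^{-2.2}.$$

A projection estimator shows that $\mathcal R_s(\mathcal C)=O(n^{-4/5})$. By (F3),

$$\mathcal R_{s(1\pm\delta)}(\mathcal C_N)=(1+O(\delta))\,\mathcal R_s(\mathcal C_N)=\mathcal R_s(\mathcal C)+o(1/n). \tag{20}$$

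For $u$ in the span of $\phi_1,\dots,\phi_N$, interpolation gives

$$\|u\|_\infty^2\le C\|u\|_f^{2-1/k}q(u)^{1/(2k)}\le CN\|u\|_f^2.$$

Thus $\sum_{j\le N}\phi_j^2\le CN$. Let $\Gamma=(n^{-1}\sum_i\phi_j(X_i)\phi_l(X_i))_{j,l\le N}$, which has mean $I$. By the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1), the event $\mathcal E=\{\|\Gamma-I\|\le\delta\}$ satisfies

$$\Pr(\mathcal E^c)\le2N\exp\{-n\delta^2/(3CN)\}=o(1/n).$$

For the lower bound in (19), let $m\in\mathcal C_N$ have coefficient vector $\theta$. Given a design in $\mathcal E$, the least squares vector is sufficient and has law $N(\theta,(s\Gamma)^{-1})$. It can be generated from a $N(\theta,I/(s(1+\delta)))$ vector by adding independent noise. For any prior on $\mathcal C_N$, the conditional Bayes risk is therefore at least the Bayes risk in the latter model. By (F1),

$$R_n(\mathcal C)\ge\Pr(\mathcal E)\,\mathcal R_{s(1+\delta)}(\mathcal C_N),$$

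and (20) applies.

For the upper bound, let $m\in\mathcal C$ and let $\theta$ be the coefficient vector of $m_N$. Off $\mathcal E$, estimate $m$ by zero, at a cost $o(1/n)$. On $\mathcal E$, add independent noise to the least squares vector to obtain, conditionally on the design,

$$y\sim N(\theta+\Delta,I/s'),\qquad s'=s(1-\delta),\qquad(1-\delta)|\Delta|^2\le\frac1n\sum_i(m-m_N)^2(X_i).$$

In particular $E(|\Delta|^2;\mathcal E)\le Cn^{-2.2}$.

Take an estimator whose maximal risk over $\mathcal C_N$ at precision $s'$ is within $n^{-2}$ of the minimax risk. Project it on the ball with centre $y$ and radius $2\sqrt{N/s'}$, and call the result $\hat\theta$. This ball contains the mean of $y$ except with exponentially small probability, so the maximal risk increases by $o(1/n)$ at most.

Write $y=\vartheta+z/\sqrt{s'}$ and $H(\vartheta)=E|\hat\theta-\vartheta|^2$. For every $\vartheta\in\mathbb R^N$ we now have $|\hat\theta-\vartheta|\le(2\sqrt N+|z|)/\sqrt{s'}$. Hence $H\le CN/n$ and, for any unit vector $e$,

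$$|\partial_eH(\vartheta)|=\Big|E\big\{\sqrt{s'}\,(e\cdot z)|\hat\theta-\vartheta|^2-2e\cdot(\hat\theta-\vartheta)\big\}\Big|\le CN/\sqrt n.$$

The conditional risk for estimating $\theta$ is thus at most $H(\theta)+CNn^{-1/2}|\Delta|+|\Delta|^2$. The last two terms have expectation $O(n^{-1.05})$ on $\mathcal E$. Adding the truncation error, and averaging out the auxiliary noise by Jensen's inequality, we get

$$R_n(\mathcal C)\le\mathcal R_{s'}(\mathcal C_N)+o(1/n).$$

With (20), this proves (19), and (5) follows from Step 1. ∎
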